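\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{\bf Dimension-free Stability of Unlinking for Symmetric Quasi-convex Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad Two symmetric quasi-convex polynomials that are uncorrelated under the standard Gaussian measure are known to be unlinked: they are functions of orthogonal subspaces. We prove that this is stable, uniformly in the number of variables. If the polynomials have degree at most $d$, variance one and correlation $r$, then they lie within $L^2$-distance $C_d\,r^{\theta_d}$ of an unlinked pair, where $C_d$ and $\theta_d>0$ depend only on $d$. If the constant may also depend on the dimension $n$, the best exponent is $1/4$ for all $n\ge3$ and $d\ge4$. In contrast, for even $d\geq4$ no dimension-free exponent can exceed $2/(d+2)$, even for convex forms.

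\smallskip
\noindent{\bf Keywords}\quad unlinking; quasi-convex polynomial; stability; Gaussian correlation inequality; Wiener chaos

\smallskip
\noindent{\bf Mathematics Subject Classification (2010)}\quad 60E15; 62H05; 60G15

\section{Introduction and main results}

Throughout, $X$ is a standard Gaussian vector in $\R^n$. Two functions $f,g$ on $\R^n$ are {\it unlinked} if, for some subspace $S$, $f$ depends only on the orthogonal projection $P_Sx$ and $g$ only on $P_{S^\perp}x$. This makes $f(X)$ and $g(X)$ independent. Kagan, Linnik and Rao \cite{KLR} asked whether the converse holds for polynomials.

Bhandari and DasGupta \cite{BD}, Bhandari and Basu \cite{BB} and Harg\'e \cite{Har} obtained unlinking theorems for several classes of convex functions. Hong and Hu \cite{HH} treated polynomials that are symmetric ($f(-x)=f(x)$) and quasi-convex (all sets $\{f\le t\}$ are convex), and showed that zero covariance forces unlinking. Their argument rests on Royen's Gaussian correlation inequality \cite{Roy,LM}, whose equality cases were later determined by Nakamura and Tsuji \cite{NT}.

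On the quantitative side, De, Nadimpalli and Servedio \cite{DNS} bounded the gap in Royen's inequality from below in terms of Hermite coefficients of degree two. In \cite[Conjecture 2]{DNS2} they asked whether a symmetric convex set with a small such coefficient in one direction is close to a cylinder in that direction. For multiple Wiener integrals, Nourdin and Rosi\'nski \cite{NR} and Bourguin, Tudor and Zurcher \cite{BTZ} showed that a small covariance of the squares gives approximate independence in the sense of moments or of laws. None of these results produces an approximate splitting of the space.

We ask whether the theorem of Hong and Hu is stable: are two nearly uncorrelated symmetric quasi-convex polynomials nearly unlinked, however many variables they have? For a subspace $S$, put $f_S=E[f(X)\mid P_SX]$. For nonconstant polynomials $f,g$, define
$$
r(f,g)=\frac{\Cov(f,g)}{\sqrt{\Var f\,\Var g}},\qquad
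\Delta(f,g)=\min_S\left(\frac{E(f-f_S)^2}{\Var f}+\frac{E(g-g_{S^\perp})^2}{\Var g}\right)^{1/2},
$$
where $f$ and $g$ are evaluated at $X$. Thus $\Delta(f,g)$ is the relative $L^2$-distance to the nearest unlinked pair. For symmetric quasi-convex $f,g$, Royen's inequality gives $r(f,g)\ge0$.

\begin{thm}\label{main}
Let $d\ge2$ and $\theta_d=(128d)^{-d}$. There is a constant $C_d$ such that, for every $n$ and all nonconstant symmetric quasi-convex polynomials $f,g$ on $\R^n$ of degree at most $d$,
$$
{\rm(a)}\quad \Delta(f,g)\le C_d\,r(f,g)^{\theta_d},\qquad\qquad
{\rm(b)}\quad \Delta(f,g)\le C_d\,\big(n\,r(f,g)\big)^{1/4}.
$$
\end{thm}

The case $r(f,g)=0$ is the theorem of \cite{HH}. Our main result is (a). The next theorem shows that removing the dimension from (b) has a price: the exponent must tend to zero as the degree grows.

\begin{thm}\label{sharp}
{\rm(a)} For each even $d\ge4$ there are $c_d>0$ and pairs of convex forms $f,g$ of degree $d$, in growing dimension, with $r(f,g)>0$ arbitrarily small and $\Delta(f,g)\ge c_d\,r(f,g)^{2/(d+2)}$.

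{\rm(b)} There are $c>0$ and pairs of symmetric convex quartics $f,g$ on $\R^3$ with $r(f,g)>0$ arbitrarily small and $\Delta(f,g)\ge c\,r(f,g)^{1/4}$.
\end{thm}

So for even $d\ge4$ the best dimension-free exponent lies between $(128d)^{-d}$ and $2/(d+2)$. We do not determine it.

A small covariance easily yields a subspace on which the {\it mean} Hessian of $f$ has small Hilbert--Schmidt norm. The difficulty is to deduce that the Hessian itself is small there (Theorem \ref{hess}), because it could be large on a random subspace of much smaller dimension. We show that this would force Hermite components of ever higher order. The model for this step is the theorem of Helton and McCullough \cite{HM} that convex noncommutative polynomials have degree at most two; see \cite{BM} for its quasi-convex version.

\section{Proof of Theorem \ref{main}}

We start with notation. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d$. The orders of all tensors below are bounded in terms of $d$.

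For a random matrix $U$, let $\|U\|_p=(E\tr(UU^T)^{p/2})^{1/p}$, and let $\|U\|_\infty$ be the essential supremum of its operator norm. H\"older's inequality holds for these norms. So do the linear and bilinear Riesz--Thorin theorems, up to absolute constants coming from the real scalars (see \cite{PX}). For matrices or tensors, $\langle U,V\rangle$ is the expected sum of the products of corresponding entries, and $\|U\|_2^2=\langle U,U\rangle$.

If $J$ is a set of indices of a tensor $\tau$, write $\tau$ as a matrix $Z$ with rows labelled by the indices in $J$, and put $\rho_J(\tau)=ZZ^*$. Then $\rho_J(\tau)$ and $\rho_{J^c}(\tau)$ have the same nonzero eigenvalues. We write $\rho_i$ when $J$ consists of the $i$-th index.

The Hermite tensors $h_m$ are given by $e^{t\cdot x-|t|^2/2}=\sum_m\langle h_m(x),t^{\otimes m}\rangle/m!$, and $\Pi_m$ is the entrywise projection onto the $m$-th Wiener chaos. See \cite{Jan} for the product formula and hypercontractivity.

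\begin{defi}\rm
A {\it kernel of order $m$} is an array $u=(u_{ak_1\cdots k_m\alpha})$, where $a,k_i\le n$ and $\alpha$ runs over a finite set. We call $a$ the row index and $\alpha$ the column index. The kernel is {\it symmetric} if it is symmetric in the $k_i$.

The random matrix $\I(u)$ is obtained by contracting $k_1,\dots,k_m$ with $h_m(X)$. For a set $J$ of the indices $k_i$, $u_J$ is $u$ written as a matrix with columns labelled by $J\cup\{\alpha\}$. We put $\|u\|_{(p)}=\max_J\|u_J\|_p$.

Merging the last $i$ of the indices $k_1,\dots,k_m$ into $\alpha$ gives a kernel $u^{(i)}$ of order $m-i$. The contraction of two kernels along their column index is denoted by $u\cdot v$.
\end{defi}

For a polynomial $f$ of degree at most $d$, put
$$
H=\nabla^2f(X),\qquad T_k=E\nabla^kf(X),\qquad G=|H|^{1/2},\qquad \bar A=E|H|,
$$
where $|H|=(H^2)^{1/2}$. The tensors $T_k$ are symmetric, vanish for $k>d$, and satisfy $\|T_k\|_2\lesssim\|H\|_2$ for $k\ge2$. For symmetric kernels of orders $m$ and $l$, the product formula gives
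\begin{equation}\label{prod}
\langle H,\I(u)\I(v)^T\rangle=\sum_{i=0}^{m\wedge l}i!\binom mi\binom li\big\langle T_{m+l+2-2i},\,u^{(i)}\cdot v^{(i)}\big\rangle .
\end{equation}
If $\|H\|_2\le1$, then $\|G\|_4\le1$ and
\begin{equation}\label{cs}
|\langle H,UV^T\rangle|\le\|GU\|_2\|GV\|_2\le\|GU\|_2\|V\|_4 .
\end{equation}
A quasi-convex $f$ has no strict local maximum along a line, so its Hessian is nonnegative on $(\nabla f)^\perp$. The negative part $H_-$ therefore has rank at most one, and
\begin{equation}\label{neg}
|H|=H+2H_-,\qquad \tr H_-\le(\tr H^2)^{1/2}.
\end{equation}

The first two lemmas are standard tools. The iteration in part (a) below goes back to Haagerup and Pisier \cite{HP}.

\begin{lem}\label{chaos}
{\rm(a)} For $p=4,8$, $\|\I(u)\|_p\lesssim\|u\|_{(p)}$.

{\rm(b)} If $U$ is a matrix function of $X$ and $\Pi_mU=\I(u)$ with $u$ symmetric, then $\|u\|_{(4)}\lesssim\|U\|_4$.

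{\rm(c)} For $p=4/3,4$, $\|\Pi_mU\|_p\lesssim\|U\|_p$.
\end{lem}

\pf (a) Symmetrizing $u$ preserves $\I(u)$ and does not increase $\|u\|_{(p)}$, so let $u$ be symmetric. Let $X^1,X^2,\dots$ be independent copies of $X$. We use the Maurey--Pisier inequality \cite{Pis} and the noncommutative Khintchine inequality \cite{LP,PX}:
$$
\|F(X)-EF(X)\|_p\le\frac\pi2\Big\|\sum_kX^1_k\,\partial_kF(X)\Big\|_p,
$$
$$
\Big\|\sum_kX_kZ_k\Big\|_p\le C_p\big(\|(Z_1,\dots,Z_n)\|_p+\|(Z_1^T,\dots,Z_n^T)\|_p\big).
$$
Here $F$ is a matrix polynomial and the $Z_k$ are fixed matrices. Applying the first inequality $m$ times replaces $h_m(X)$ by $X^1\otimes\cdots\otimes X^m$. Applying the second to each $X^i$ in turn moves $k_i$ to the rows or to the columns.

(b) Let $\mathcal K$ be the integral operator between vector-valued Gaussian $L^2$-spaces given by $K(x,y)=U((x+y)/\sqrt2)$. By H\"older's inequality,
$$
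\tr(\mathcal K\mathcal K^*)^2=E\tr K(X^1,X^2)K(X^3,X^2)^TK(X^3,X^4)K(X^1,X^4)^T\le\|U\|_4^4 .
$$
Moreover $E[K(X^1,X^2)\otimes h_{m-j}(X^1)\otimes h_j(X^2)]=2^{-m/2}m!\,u$. So each $u_J$ is $\mathcal K$ multiplied on both sides by operators of norm $\lesssim1$.

(c) For $p=4$, combine (a) and (b). The case $p=4/3$ is dual. \eop

\begin{lem}\label{ps}
For positive semidefinite matrices $A,B$ there is an orthogonal projection $P$ with $\|PA\|_2^2+\|(I-P)B\|_2^2\le\tr AB$.
\end{lem}

\pf Let $P$ project onto the negative spectral subspace of $A^2-B^2$. The left side then equals $\frac12(\tr A^2+\tr B^2-\|A^2-B^2\|_1)$. Now use the Powers--St{\o}rmer inequality $\|A-B\|_2^2\le\|A^2-B^2\|_1$ \cite{PS}. \eop

The next lemma contains the degree-doubling argument. Norms of linear maps on matrices are taken with respect to $\|\cdot\|_2$.

\begin{lem}\label{double}
Let $f$ be a quasi-convex polynomial of degree at most $d$ with $\|H\|_2\le1$. Let $0<\eta\le1$, and let $M,W_1,\dots,W_n$ be symmetric $n\times n$ matrices with $M\ge0$ and $\|M\|_2\le3$. Suppose that the maps
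$$
\Phi(Q)=\sum_aW_aQW_a,\qquad \Psi(Q)=\big(\tr W_aQW_b\big)_{a,b}
$$
satisfy $\|\Phi\|\le1$ and $\|\Psi\|\le\eta$. Then the tensor $\tau_{abc}=(M^{1/2}W_aM^{1/2})_{bc}$ satisfies $|\langle T_3,\tau\rangle|\lesssim\eta^{1/(4d)}$.
\end{lem}

\pf Define
$$
c_j=\sum_{a_0,\dots,a_j,b}(T_{j+2})_{a_0\cdots a_jb}\,\big(M^{1/2}W_{a_1}\cdots W_{a_j}M^{1/2}\big)_{a_0b}.
$$
Then $c_1=\langle T_3,\tau\rangle$, and $c_j=0$ for $j\ge d$. It suffices to prove
\begin{equation}\label{dbl}
c_j^2\lesssim|c_{2j}|+\eta^{1/2},\qquad1\le j\le d.
\end{equation}
Indeed, choose $s$ with $d\le2^s<2d$. Applying (\ref{dbl}) to $j=2^{s-1},\dots,2,1$ gives $|c_1|\lesssim\eta^{2^{-s-1}}\le\eta^{1/(4d)}$.

Put $u^j_{a_0\cdots a_j\alpha}=(M^{1/2}W_{a_1}\cdots W_{a_j})_{a_0\alpha}$. We claim that for every set of indices $J\subset\{a_0,\dots,a_{j-1}\}$,
\begin{equation}\label{marg}
\|\rho_{J\cup\{\alpha\}}(u^j)\|_2\le
\begin{cases}3,&J=\emptyset,\\ 3\eta,&J\ne\emptyset.\end{cases}
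\end{equation}
For $j=0$ the matrix in question is $M$. For $j\ge1$, the definitions give
$$
\rho_{J\cup\{\alpha\}}(u^j)=({\rm id}\otimes\Phi)\rho_{J\cup\{\alpha\}}(u^{j-1}),\qquad
\rho_{J\cup\{a_j\}}(u^j)=({\rm id}\otimes\Psi)\rho_{J\cup\{\alpha\}}(u^{j-1}).
$$
If $a_{j-1}\notin J$, the first identity gives (\ref{marg}) by induction. Otherwise $J'=\{a_0,\dots,a_{j-1}\}\setminus J$ does not contain $a_{j-1}$. Passing to the complement and using the second identity, we get
$$
\|\rho_{J\cup\{\alpha\}}(u^j)\|_2=\|\rho_{J'\cup\{a_j\}}(u^j)\|_2\le\eta\|\rho_{J'\cup\{\alpha\}}(u^{j-1})\|_2\le3\eta .
$$
This proves (\ref{marg}).

For a unit vector $e$, the matrices $\Phi(ee^T)$ and $\Psi(ee^T)$ have the same nonzero eigenvalues. Hence $\langle\Phi(Q)e,e\rangle=\langle Q,\Phi(ee^T)\rangle\le\eta\|Q\|_2$. For $j\ge1$, the matrix $\rho_{\{\alpha\}}(u^j)=\Phi^j(M)$ thus has operator norm at most $3\eta$, and so $\|\rho_{\{\alpha\}}(u^j)\|_4\le3\eta^{1/2}$.

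Now regard $u^j$ as a kernel of order $j$ with row index $a_j$, and let $U=\I(u^j)$. The last bound, (\ref{marg}) and Lemma \ref{chaos}(a) give $\|U\|_8^2\lesssim\eta^{1/2}$. Since $c_j=\langle H,UM^{1/2}\rangle$, (\ref{cs}) and (\ref{neg}) yield
$$
c_j^2\lesssim\langle|H|,UU^T\rangle\le\langle H,UU^T\rangle+2\|U\|_8^2 .
$$
Expand $\langle H,UU^T\rangle$ by (\ref{prod}), using the symmetrization $u$ of $u^j$. The term $i=0$ equals $c_{2j}$, because $T_{2j+2}$ and the $W_a$ are symmetric. For $i\ge1$ we have $\|u^{(i)}\cdot u^{(i)}\|_2=\|u_J\|_4^2$ with $|J|=i$. This is at most $3\eta$ by (\ref{marg}) and the triangle inequality. Hence (\ref{dbl}) holds. \eop

If $B$ is a matrix, $B_i$ denotes its action on the $i$-th index of a tensor of order three.

\begin{lem}\label{third}
Let $f$ be a quasi-convex polynomial of degree at most $d$ with $\|H\|_2\le1$, and let $P$ be an orthogonal projection. If $\tau$ has order three, $\|\tau\|_2\le1$ and $P_1\tau=\tau$, then $|\langle T_3,\tau\rangle|\lesssim\|P\bar AP\|_2^{1/(8d)}$.
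\end{lem}

\pf We may assume that $\tau$ is symmetric in its last two indices. Put $\varepsilon=\|P\bar AP\|_2\le1$ and fix $0<\eta\le1$. For positive definite matrices $L,M$, define the commuting positive operators
$$
D_i=\eta^{-1}L_1M_i^{-1},\qquad\chi_i=(1+D_i)^{-1},\qquad i=2,3 .
$$
We choose $L$ and $M$ so that $L$ commutes with $P$ and
\begin{equation}\label{fix}
L^2=\frac In+\sum_\sigma\rho_1(\sigma),\qquad M^2=\frac In+\sum_\sigma\rho_2(\sigma),
\end{equation}
where $\sigma$ runs over $\tau,\chi_2\tau,\chi_3\tau,\chi_2\chi_3\tau$. To see that this is possible, consider the pairs $(L^2,M^2)$ of matrices $\ge I/n$ of trace at most $5$, the first commuting with $P$. They form a compact convex set. Since the $\chi_i$ are contractions commuting with $P_1$, the right sides of (\ref{fix}) map this set continuously into itself. Brouwer's theorem gives a fixed point. Note that $\|L\|_2,\|M\|_2\le3$, and that by symmetry $\rho_2$ may be replaced by $\rho_3$ in (\ref{fix}).

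Call a complex tensor $\sigma$ {\it dominated} if $\rho_1(\sigma)\le L^2$ and $\rho_2(\sigma),\rho_3(\sigma)\le M^2$. The four tensors above are dominated. The dominated tensors form a closed convex set that contains $0$ and is invariant under the unitaries $D_i^{\sqrt{-1}\,t}$. Since
$$
D_i^{1/2}\chi_i=\frac12\int_{\R}D_i^{\sqrt{-1}\,t}\,\frac{dt}{\cosh\pi t},\qquad\int_\R\frac{dt}{\cosh\pi t}=1,
$$
this set is also invariant under $D_i^{1/2}\chi_i$. Now split
$$
\tau=(1-\chi_2)\tau+(1-\chi_3)\chi_2\tau+\chi_2\chi_3\tau .
$$

{\bf The first two terms.} Each has the form $(1-\chi_i)\sigma$, with $\sigma$ and $\chi_i\sigma$ dominated. Put
$$
z=L_1^{-1/2}(1-\chi_i)\sigma=\eta^{-1/2}M_i^{-1/2}D_i^{1/2}\chi_i\sigma .
$$
The first expression gives $\rho_1(z)\le4L$, and the second gives $\rho_i(z)\le M/\eta$. Regard $z$ as a kernel of order one, with its first index as row index and its $i$-th index as column index. By Lemma \ref{chaos}(a), $\|\I(z)\|_4\lesssim\eta^{-1/2}$. Also $\|GPL^{1/2}\|_2^2=\tr(P\bar APL)\le3\varepsilon$. So by (\ref{cs}),
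$$
|\langle T_3,(1-\chi_i)\sigma\rangle|=|\langle H,PL^{1/2}\I(z)\rangle|\lesssim(\varepsilon/\eta)^{1/2}.
$$

{\bf The third term.} Let $w=M_2^{-1/2}M_3^{-1/2}\chi_2\chi_3\tau$ and $W_a=(w_{abc})_{b,c}$. These matrices are symmetric. We also have
$$
w=\eta^{1/2}L_1^{-1/2}M_2^{-1/2}\big(D_3^{1/2}\chi_3\chi_2\tau\big),
$$
where the tensor in parentheses is dominated. Hence the maps of Lemma \ref{double} satisfy
$$
\Phi(M)=\rho_2(M_3^{1/2}w)\le M,\quad
\Psi(M)=\rho_1(M_2^{1/2}w)\le\eta L,\quad
\Psi^*(L)=\rho_2(L_1^{1/2}w)\le\eta M .
$$
Thus $\Phi$ and $\eta^{-2}\Psi^*\Psi$ are self-adjoint completely positive maps that preserve the set of Hermitian $Q$ with $-M\le Q\le M$. As $M$ is positive definite, their powers are bounded, so their norms are at most one. Lemma \ref{double} now gives $|\langle T_3,\chi_2\chi_3\tau\rangle|\lesssim\eta^{1/(4d)}$.

Finally, take $\eta=\varepsilon^{1/2}$, or let $\eta\to0$ if $\varepsilon=0$. \eop

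\begin{cor}\label{strong}
Let $\beta=1/(16d)$. For every quasi-convex polynomial of degree at most $d$ and every tensor $\tau$ of order three,
$$
|\langle T_3,\tau\rangle|\lesssim\big(\|H\|_2\|\tau\|_2\big)^{1-\beta}\big\langle\bar A,\rho_1(\tau)^{1/2}\big\rangle^{\beta}.
$$
\end{cor}

\pf By homogeneity, let $\|H\|_2=\|\tau\|_2=1$. Put $\varepsilon=\langle\bar A,\rho_1(\tau)^{1/2}\rangle\le1$. Lemma \ref{ps} gives $P$ with $\|P\bar AP\|_2\le\varepsilon^{1/2}$ and $\|\tau-P_1\tau\|_2\le\varepsilon^{1/2}$. Apply Lemma \ref{third} to $P_1\tau$. \eop

We now pass from third derivatives to all derivatives. It matters here that Corollary \ref{strong} does not require $f$ to be symmetric, because we apply it to translates.

\begin{thm}\label{hess}
Let $f$ be a quasi-convex polynomial of degree at most $d$ with $\|H\|_2\le1$. For every orthogonal projection $P$,
$$
\|PH\|_2\lesssim\|P\bar AP\|_2^{\gamma},\qquad\gamma=\tfrac14(128d)^{2-d}.
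$$
\end{thm}

\pf For $0\le m\le d-2$, let $\kappa_m$ be the supremum of $\|GPU\|_2$ over all matrix polynomials $U(X)$ of degree at most $m$, with any number of columns, such that $\|U\|_4\le1$. Then $\kappa_0\le\kappa_1\le\dots\le1$ and $\kappa_0^2=\|P\bar AP\|_2$.

{\bf Step 1.} Consider the map $U\mapsto GP(\Pi_0+\dots+\Pi_m)U$. By Lemma \ref{chaos}(c), its norm is $\lesssim\kappa_m$ from $\|\cdot\|_4$ to $\|\cdot\|_2$, and $\lesssim1$ from $\|\cdot\|_{4/3}$ to $\|\cdot\|_1$. By interpolation, its norm from $\|\cdot\|_2$ to $\|\cdot\|_{4/3}$ is $\lesssim\kappa_m^{1/2}$. Multiplying once more by $G$, we find that every $U=PU$ of degree at most $m$ satisfies
\begin{equation}\label{l2}
\big\langle|H|,(UU^T)^{1/2}\big\rangle\le\big\||H|U\big\|_1\lesssim\kappa_m^{1/2}\|U\|_2 .
\end{equation}

{\bf Step 2.} Let $m\ge1$. Let $u,v$ be symmetric kernels of orders $j\le m$ and $l\le2d$, with $P\I(u)=\I(u)$. We claim that
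\begin{equation}\label{claim}
|\langle T_{j+l+2},u\cdot v\rangle|\lesssim\kappa_{m-1}^{\beta/4}\,\|u\|_{(4)}\|v\|_{(4)} .
\end{equation}
For $j=0$ the left side is $|\langle H,u\,\I(v)^T\rangle|\le\kappa_0\|u\|_4\|\I(v)\|_4$, and (\ref{claim}) follows from Lemma \ref{chaos}(a).

Let $j\ge1$. Take independent standard Gaussian vectors $Y,Z$. For matrix functions $U,V$ define
$$
\Lambda(U,V)=\big\langle T_{j+l+2}[h_j(Y)\otimes h_l(Z)],\;PU(Y)V(Z)^T\big\rangle,
$$
where square brackets denote contraction. Then $\Lambda(\I(u),\I(v))=j!\,l!\,\langle T_{j+l+2},u\cdot v\rangle$. By Cauchy--Schwarz, $|\Lambda(U,V)|\lesssim\|U\|_\infty\|V\|_2$. Hence (\ref{claim}) will follow from bilinear interpolation and Lemma \ref{chaos}(a) once we prove
\begin{equation}\label{end}
|\Lambda(U,V)|\lesssim\kappa_{m-1}^{\beta/2}\|U\|_2\|V\|_\infty .
\end{equation}

Let $\|U\|_2\le1$ and $\|V\|_\infty\le1$. We may replace $U$ by $P\Pi_jU=\I(w)$, with $w$ symmetric. The matrix polynomial $\Xi=\I(w^{(1)})$ has degree at most $m-1$, and satisfies $P\Xi=\Xi$ and $\|\Xi\|_2\le1$. Define the random tensor
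$$
\tau_{akb}=\sum_\alpha\Xi(Y)_{a,(k,\alpha)}V(Z)_{b\alpha}.
$$
Since $V$ is a contraction, $\rho_1(\tau)\le\Xi(Y)\Xi(Y)^T$. In particular $\|\tau\|_2\le1$. Computing the expectation in $Y$ on both sides shows that
$$
\Lambda(U,V)=j\,\big\langle T_{j+l+2}[h_{j-1}(Y)\otimes h_l(Z)],\tau\big\rangle .
$$

For $s,t\in[0,\frac12]$, put $c=(1-s^2-t^2)^{1/2}\ge2^{-1/2}$. Realize $X$ as $sY+tZ+cX'$, with $X'$ a standard Gaussian vector independent of $(Y,Z)$. Then
$$
E[\nabla^3f(X)\mid Y,Z]=\sum_{p,q}\frac{s^pt^q}{p!\,q!}\,T_{p+q+3}[h_p(Y)\otimes h_q(Z)].
$$
So $\varphi(s,t)=\langle\nabla^3f(X),\tau\rangle$ is a polynomial of degree at most $d$ whose coefficient of $s^{j-1}t^l$ is $\Lambda(U,V)/(j!\,l!)$. All norms on such polynomials are equivalent, so $|\Lambda(U,V)|\lesssim\sup_{[0,1/2]^2}|\varphi|$.

For fixed $Y$ and $Z$, apply Corollary \ref{strong} to the quasi-convex polynomial $x\mapsto f(sY+tZ+cx)$. Then average over $Y,Z$, using H\"older's inequality and the operator monotonicity of the square root. This gives
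$$
|\varphi(s,t)|\lesssim\big\langle|H|,(\Xi(Y)\Xi(Y)^T)^{1/2}\big\rangle^\beta .
$$
The vector $Y-sX$ is independent of $X$. Given this vector, $\Xi(Y)$ is a polynomial in $X$ of degree at most $m-1$. Applying (\ref{l2}) conditionally, we obtain $|\varphi(s,t)|\lesssim\kappa_{m-1}^{\beta/2}$. This proves (\ref{end}), and hence (\ref{claim}).

{\bf Step 3.} Let $U=PU$ have degree at most $m$, where $m\ge1$, and let $\|U\|_4\le1$. Put $V=\operatorname{sgn}(H)U$, so that $\|V\|_4\le1$. Since $HU$ has degree at most $2d$,
$$
\|GU\|_2^2=\langle HU,V\rangle=\sum_{j\le m}\sum_{l\le2d}\big\langle H,(\Pi_jU)(\Pi_lV)^T\big\rangle .
$$
Expand each term by (\ref{prod}). By Lemma \ref{chaos}(b) and the inequality $\|u^{(i)}\|_{(4)}\le\|u\|_{(4)}$, all the kernels that occur have $\|\cdot\|_{(4)}\lesssim1$. So (\ref{claim}) gives $\kappa_m^2\lesssim\kappa_{m-1}^{\beta/4}$, that is, $\kappa_m\lesssim\kappa_{m-1}^{1/(128d)}$. Consequently $\kappa_{d-2}^{1/2}\lesssim\|P\bar AP\|_2^\gamma$.

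Finally, (\ref{l2}) with $U=PH$ gives
$$
\|PH\|_2^2=E\tr(HPH)\le\big\||H|PH\big\|_1\lesssim\kappa_{d-2}^{1/2}\|PH\|_2,
$$
and the theorem follows. \eop

Symmetry enters through the next two lemmas. Write $A_f=E\nabla^2f(X)$. The first proof applies Cauchy--Schwarz to the deficit in a Poincar\'e inequality, a device used for instance in \cite{CF}.

\begin{lem}\label{one}
If $f$ is a symmetric quasi-convex polynomial of degree at most $d$ with $\Var f=1$, then $E(\partial_vf)^2\lesssim\langle A_fv,v\rangle$ for every unit vector $v$. In particular $A_f\ge0$.
\end{lem}

\pf Assume $Ef=0$. For odd polynomials $u,w$, put
$$
\mathcal E_t(u,w)=E\big[1_{\{f\le t\}}(\nabla u\cdot\nabla w-uw)\big].
$$
The Gaussian measure conditioned on a convex set satisfies the Poincar\'e inequality with constant one \cite{BL}. Odd functions have mean zero on $\{f\le t\}$, so $\mathcal E_t$ is positive semidefinite. Let $\ell(x)=v\cdot x$. Since $f\ge f(0)$ and $E(\ell^2-1)=0$,
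$$
\int_\R\mathcal E_t(\ell,\ell)\,dt=E[f(\ell^2-1)]=\langle A_fv,v\rangle .
$$
Let $u=\partial_vf$, $b=2\cdot3^d$ and $\psi(y)=\int_{-b}^b1_{\{y\le t\}}dt$. Gaussian integration by parts gives
$$
\int_{-b}^b\mathcal E_t(u,\ell)\,dt=E[\psi(f)(\partial_vu-\ell u)]=E[u^21_{\{|f|<b\}}]\ge\tfrac12Eu^2 .
$$
The last step uses hypercontractivity, $(Eu^4)^{1/2}\le3^dEu^2$, and the fact that $\{|f|\ge b\}$ has probability at most $b^{-2}$. Also $\mathcal E_t(u,u)\le E|\nabla u|^2\le dEu^2$. Cauchy--Schwarz now gives $\frac12Eu^2\le(2bd\,Eu^2)^{1/2}\langle A_fv,v\rangle^{1/2}$. \eop

The following lemma is the polynomial case of the argument of \cite{DNS}.

\begin{lem}\label{cov}
If $f,g$ are symmetric quasi-convex polynomials of degree at most $d$, then $\tr(A_fA_g)\lesssim\Cov(f,g)$.
\end{lem}

\pf Let $X_t=tX+\sqrt{1-t^2}X'$, with $X'$ an independent copy of $X$. Royen's proof \cite{Roy,LM} shows that, for closed symmetric convex sets $K$ and $K'$, the probability of $\{X\in K,\ X_t\in K'\}$ is nondecreasing in $t\in[0,1]$. Integrating over the sublevel sets of $f$ and $g$, we see that $q(t)=\Cov(f(X),g(X_t))$ is nondecreasing. So $0\le q\le\Cov(f,g)$ on $[0,1]$. But $q$ is a polynomial of degree at most $d$ whose coefficient of $t^2$ is $\frac12\tr(A_fA_g)$. \eop

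\noindent{\bf Proof of Theorem \ref{main}.} Let $\Var f=\Var g=1$ and $r=r(f,g)\le1$. By Lemmas \ref{ps}, \ref{one} and \ref{cov}, there is an orthogonal projection $P$ with
$$
\|PA_f\|_2^2+\|(I-P)A_g\|_2^2\lesssim r .
$$
Let $S=\ker P$. We estimate $f-f_S$; the same argument with $I-P$ applies to $g-g_{S^\perp}$. For any polynomial of degree at most $d$ and any orthogonal projection $P$ with kernel $S$, the Hermite expansion in a basis adapted to $S$ gives
\begin{equation}\label{poin}
E(f-f_S)^2\le E|P\nabla f|^2\le d\,E(f-f_S)^2 .
\end{equation}
Summing Lemma \ref{one} over an orthonormal basis of $S^\perp$, we get
$$
E|P\nabla f|^2\lesssim\tr(PA_f)\le\sqrt n\,\|PA_f\|_2\lesssim(nr)^{1/2}.
$$
This proves (b).

For (a), note that $\|H\|_2\le d$. By (\ref{neg}), $\bar A=A_f+2D$, where $D=EH_-$ and $\tr D\le d$. For a unit vector $v\in S^\perp$, Lemma \ref{one} gives
$$
\langle Dv,v\rangle\le E|Hv|\le\big(d\,E(\partial_vf)^2\big)^{1/2}\lesssim\|PA_f\|_2^{1/2}\lesssim r^{1/4}.
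$$
Hence $\|PDP\|_2^2\le\|PDP\|_\infty\tr D\lesssim r^{1/4}$, and so $\|P\bar AP\|_2\lesssim r^{1/8}$. Theorem \ref{hess}, applied to $f/d$, gives $\|PH\|_2\lesssim r^{\gamma/8}\le r^{\theta_d}$. Since $\nabla f$ is odd, it has mean zero, and the Gaussian Poincar\'e inequality gives $E|P\nabla f|^2\le\|PH\|_2^2$. Together with (\ref{poin}), this proves (a). \eop

\section{Proof of Theorem \ref{sharp}}

Put $\Gamma_f=E[\nabla f\nabla f^T]$. Suppose that $f,g$ have degree at most $d$ and the same variance $\sigma^2$, and that $\Gamma_f\ge R$ and $\Gamma_g\ge R$. Then $\tr(P\Gamma_f)+\tr((I-P)\Gamma_g)\ge\tr R$ for every orthogonal projection $P$. By (\ref{poin}),
\begin{equation}\label{low}
\Delta(f,g)^2\ge\frac{\tr R}{d\sigma^2}.
\end{equation}

\noindent{\bf Proof of (a).} Let $d=2p$, let $N$ be large, and put $s=N^{-1/(p-1)}$. The variables are an $N\times N$ matrix $Y$ and two vectors $z,z'\in\R^N$. Define
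$$
B=\frac{zz^T+sYY^T}{N},\qquad F(Y,z)=\tr B^p,\qquad f=F(Y,z),\quad g=F(Y,z').
$$
The function $F$ is the $d$-th power of the Schatten $d$-norm of the matrix $N^{-1/2}(z,\sqrt s\,Y)$. So $f$ and $g$ are convex forms of degree $d$.

Write $\zeta=z/\sqrt N$, $\hat Y=Y/\sqrt N$ and $W=\hat Y\hat Y^T$, and let $\lambda$ be the largest eigenvalue of $W$. Every moment of $|\zeta|$ and of $\lambda$ is bounded uniformly in $N$. We have
$$
\nabla_zF=\frac d{\sqrt N}B^{p-1}\zeta,\qquad\nabla_YF=\frac{ds}{\sqrt N}B^{p-1}\hat Y .
$$
Expand $B^{p-1}$ into words in $\zeta\zeta^T$ and $sW$. A word containing both letters has rank at most one and carries a factor $s$. The word $(sW)^{p-1}$ equals $W^{p-1}/N$. So in both $B^{p-1}\zeta$ and $B^{p-1}\hat Y$, the words other than $(\zeta\zeta^T)^{p-1}$ contribute $O(s+N^{-1/2})$ in the norm $\|\cdot\|_2$. Moreover,
$$
\|(\zeta\zeta^T)^{p-1}\zeta\|_2^2=E|\zeta|^{4p-2}\to1,\qquad
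\|(\zeta\zeta^T)^{p-1}\hat Y\|_2^2=E|\zeta|^{4p-4}\to1 .
$$
Therefore $E|\nabla_zF|^2\sim d^2/N$ and $E|\nabla_YF|^2\sim d^2s^2/N$. By (\ref{poin}) with $P=I$, $\sigma^2$ is of order $1/N$.

Since $F$ is even in $z$, the matrices $\Gamma_f$ and $\Gamma_g$ are block diagonal, with the same $Y$-block. Taking this block as $R$ in (\ref{low}) gives $\Delta(f,g)\gtrsim s$. In particular $r(f,g)>0$, by Theorem \ref{main}.

It remains to bound the covariance. Let $E_z$ denote averaging over $z$. A word containing $\zeta\zeta^T$ has the form $W^i(\xi\zeta\zeta^T)W^j$, with $i+j\le p$ and a scalar $0\le\xi\le(1+|\zeta|)^{2p}(1+\lambda)^p$. By rotation invariance, $E[(1+|\zeta|)^{2p}\zeta\zeta^T]$ is $O(1/N)$ times the identity. So $E_zB^{p-1}$ has operator norm $\lesssim(1+\lambda)^{2p}/N$, and
$$
\Cov(f,g)=\Var(E_zF)\le E|E_z\nabla_YF|^2\lesssim s^2/N^2 .
$$
Thus $r(f,g)\lesssim s^2/N=s^{p+1}\to0$, and $\Delta(f,g)\gtrsim r(f,g)^{1/(p+1)}$. \eop

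\noindent{\bf Proof of (b).} Let $F(x,y)=(x+\varepsilon y)^4+(x-\varepsilon y)^2$, $f=F(x_1,x_3)$ and $g=F(x_2,x_3)$. As $\varepsilon\to0$, their common variance has a positive limit, while
$$
\Cov(f,g)=\Var(7\varepsilon^2X_3^2+\varepsilon^4X_3^4)
$$
is of order $\varepsilon^4$. We have $\nabla F=a\,(1,\varepsilon)+b\,(1,-\varepsilon)$, with $a=4(x+\varepsilon y)^3$ and $b=2(x-\varepsilon y)$. The Gram matrix of $a,b$ in Gaussian $L^2$ tends to that of $4x^3,2x$, which is positive definite. So for some $c>0$ and all small $\varepsilon$, both $\Gamma_f$ and $\Gamma_g$ dominate $c\varepsilon^2e_3e_3^T$. By (\ref{low}), $\Delta(f,g)\gtrsim\varepsilon$. \eop

\begin{rem}\rm
Neither symmetry nor the bound on the degree can be dropped from Theorem \ref{main}. The convex polynomials $x^2+\sqrt2\,x$ and $x^2-\sqrt2\,x$ on $\R$ have $r=0$ and $\Delta=1$. The pair $x^2,x^{2p}$ on $\R$ also has $\Delta=1$, while its correlation tends to zero as $p\to\infty$.
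\end{rem}

\end{document}
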